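\documentclass[transmag]{IEEEtran}
\usepackage{latexsym}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}
\begin{document}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}

\title{A Short Proof of the Guaranteed Performance of Natural Thresholding Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The natural thresholding (NT) algorithms of Zhao and Luo recover sparse signals under the restricted isometry property (RIP). The existing proof of their error bound relies on an imported lemma about hard thresholding and on a two-parameter maximization, and the pursuit variants need a further projection lemma. In this paper, the same bound with the same constants is obtained by summing one scalar inequality over the coordinates. The proof is self-contained and treats all NT-type algorithms at once, which also improves the result for the pursuit variants. One clause of the original theorem, that its contraction factor is below one whenever $\delta_{3k}<0.4712$, is shown to be false; the correct threshold for that factor is about $0.4031$. A second summation of the same kind shows that the algorithms nevertheless converge linearly for $\delta_{3k}<\sqrt{0.23}\approx 0.4796$, and hence on the whole range originally claimed.
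\end{abstract}
}

\maketitle

\section{Introduction}

\IEEEPARstart{A}{ basic} task in compressed sensing is to reconstruct a signal $x\in\mathbb{R}^n$ from measurements $y=Ax+\nu$, where the $m\times n$ matrix $A$ has far fewer rows than columns and $\nu$ is noise. If the signal has about $k$ significant entries, a standard model for this task is
\begin{equation}\label{L0}
\min_{z\in\mathbb{R}^n}\{\|y-Az\|_2^2:~\|z\|_0\le k\},
\end{equation}
where $\|z\|_0$ counts the nonzero entries of $z$. The feasible vectors of (\ref{L0}) are called $k$-sparse.

Thresholding methods for (\ref{L0}) alternate a gradient step with a selection of $k$ entries. Iterative hard thresholding (IHT) \cite{BD09} and hard thresholding pursuit \cite{F11} select the largest magnitudes. Optimal $k$-thresholding \cite{Z20,ZL21} selects the entries that fit the measurements best, at a much higher cost. The natural thresholding (NT) algorithms of Zhao and Luo \cite{ZL22} reduce this cost by linearizing a concave regularization of the selection problem, and stochastic versions are studied in \cite{GLMNQ23}. The main theorem on these algorithms, \cite[Theorem III.4]{ZL22}, is a one-step error bound under the restricted isometry property (RIP). Its counterpart for the pursuit variants is \cite[Theorem III.6]{ZL22}.

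The work in that theorem lies in showing that hard thresholding enlarges the error by at most the golden ratio $\omega=(\sqrt5+1)/2$. The classical short arguments give only the factors $2$ \cite{BD09} and $\sqrt3$ \cite{F11,FR13}. The factor $\omega$ appears in the analysis of IHT by Wang et al.\ \cite{WZPCX15}. Shen and Li \cite{SL18} proved the tight inequality, for unequal sparsity levels as well, by minimizing over the signal and then solving a quadratic inequality for the unknown factor. The proof in \cite{ZL23} first bounds the missed part of the signal in a separate lemma and then maximizes a rational function. The proof in \cite{ZL22} imports that lemma, splits the error into three blocks, and maximizes over two ratios of their norms. The pursuit variants are then handled by importing a perturbation bound for orthogonal projections. The same combination of tools is used in recent work such as \cite{MZ26}.

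This paper gives a proof that needs neither imported lemma and no maximization. The idea is to add a multiple of the inequality defining hard thresholding to the desired estimate, after which the estimate holds in each coordinate separately. The paper does the following:
\begin{itemize}
\item[(i)] It proves the error bounds of \cite[Theorems III.4 and III.6]{ZL22} by one short argument, with the same constants for the first and smaller constants for the second.
\item[(ii)] It corrects the first theorem without giving up any of its RIP range. That theorem also asserts that its factor $\eta$ is below one whenever $\delta_{3k}<\gamma^*\approx0.4712$. This clause is false, as we show by an example. We prove the conclusion it was meant to deliver, namely linear convergence up to the noise level, on a slightly larger range.
\end{itemize}
Part (i) does not depend on part (ii).

Section \ref{sect2} recalls the algorithms, and Section \ref{sect3} contains the short proof. The RIP range is discussed in Section \ref{sect4}.

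\emph{Notation:} For a vector $z$, $\mathrm{supp}(z)$ is its support and $L_k(z)$ is the set of the $k$ indices with the largest $|z_i|$. As in \cite{ZL22}, ties go to the smaller index. For an index set $S$ with complement $\overline S$, the vector $z_S$ agrees with $z$ on $S$ and vanishes on $\overline S$. The entrywise product is written $u\otimes w$. The constant $\omega$ always denotes the golden ratio, so that $\omega^2-\omega=1$ and $\omega-1=1/\omega$.

\section{Natural Thresholding Algorithms}\label{sect2}

We recall the construction of \cite{ZL22} with unit steplength, which is the setting of the theorems in that paper.

\begin{Def}\label{Def01}
A binary regularization is a function $\phi$, positive and continuously differentiable near the cube $D=[0,1]^n$, whose set of minimizers over $D$ is exactly $\{0,1\}^n$.
\end{Def}

Given an iterate $x^{(p)}$, a binary regularization $\phi$ and a parameter $\alpha>0$, put
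\begin{align*}
u^{(p)}&=x^{(p)}+A^T(y-Ax^{(p)}),\\
g_\alpha(w)&=\|y-A(u^{(p)}\otimes w)\|_2^2+\alpha\phi(w).
\end{align*}
Both $\phi$ and $\alpha$ may change with $p$. Let $W$ be the set of binary vectors with exactly $k$ ones.

\medskip
\noindent\textbf{NT$_q$ and NTP$_q$ algorithms.} Given $(A,y,k)$, an integer $q\ge1$ and a point $x^{(0)}$, perform S1 and S2 for $p=0,1,\dots$
\begin{itemize}
\item[S1] Let $w^-$ be the indicator vector of $L_k(u^{(p)})$. Compute
\begin{equation}\label{update}
w^+\in\arg\min_{w\in W}\ \nabla g_\alpha(w^-)^Tw
\end{equation}
by selecting the $k$ smallest entries of the gradient. Repeat with $w^-:=w^+$ until $q$ updates have been made or $\nabla g_\alpha(w^-)^T(w^+-w^-)=0$.
\item[S2] Let $\hat x=u^{(p)}\otimes w^+$. For NT$_q$, set $x^{(p+1)}=\hat x$. For the pursuit variant NTP$_q$, let $x^{(p+1)}$ minimize $\|y-Az\|_2$ subject to $\mathrm{supp}(z)\subseteq\mathrm{supp}(\hat x)$.
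\end{itemize}
\medskip

The algorithms NT and NTP are the case $q=1$, and all four are called NT-type algorithms. Their iterates $x^{(p)}$ are $k$-sparse for every $p\ge1$.

\section{Guaranteed performance and stability}\label{sect3}

The restricted isometry constant $\delta_K$ of $A$ \cite{CT05} is the least $\delta\ge0$ such that
$$\big|\,\|Az\|_2^2-\|z\|_2^2\,\big|\le\delta\|z\|_2^2$$
for all $K$-sparse $z$. Since $I-A^TA$ is symmetric, this says that its principal submatrices of order at most $K$ have spectral norm at most $\delta_K$.

We need only one property of the algorithms: they fit the measurements at least as well as hard thresholding does. For NT$_q$ this was observed in \cite{ZL22}, and we include the argument.

\begin{Lem}\label{descent}
Let $g_\alpha$ be concave on $D$, and write $u=u^{(p)}$ and $H=L_k(u)$. Then every NT-type algorithm satisfies
$$\|y-Ax^{(p+1)}\|_2\le\|y-Au_H\|_2 .$$
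\end{Lem}

\emph{Proof.} By concavity and (\ref{update}), each update satisfies
$$g_\alpha(w^+)-g_\alpha(w^-)\le\nabla g_\alpha(w^-)^T(w^+-w^-)\le0 .$$
As $\phi$ is constant on $W$, it follows that $\|y-A\hat x\|_2\le\|y-Au_H\|_2$. The pursuit step minimizes the residual over a set containing $\hat x$, so it preserves this inequality. \hfill$\Box$

\medskip
We now prove the main result.

\begin{Thm}\label{main}
Let $y=Ax+\nu$, $S=L_k(x)$ and $\nu'=Ax_{\overline S}+\nu$, and assume $\delta_{2k}<1$. Let $x^{(p+1)}$ be generated from a $k$-sparse vector $x^{(p)}$ by NT, NT$_q$, NTP or NTP$_q$, with $g_\alpha$ concave on $D$. Then
\begin{align}
\|x^{(p+1)}-x_S\|_2\le{}&\eta\|x^{(p)}-x_S\|_2\nonumber\\
&+C_1\|A^T\nu'\|_2+C_2\|\nu'\|_2,\label{bound}
\end{align}
where
$$C_1=\omega\sqrt{\frac{1+\delta_{2k}}{1-\delta_{2k}}},\quad C_2=\frac{2}{\sqrt{1-\delta_{2k}}},\quad \eta=\delta_{3k}C_1 .$$
Moreover, $\eta<1$ if $\delta_{3k}<\gamma_0$, where $\gamma_0\approx0.4031$ is the positive root of $\omega^2\gamma^3+\omega^2\gamma^2+\gamma=1$.
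\end{Thm}

\emph{Proof.} Write $u=u^{(p)}$, $H=L_k(u)$ and
$$v=x^{(p)}-x_S,\quad e=u-x_S,\quad d=u_H-x_S .$$
Let $\sigma_i$ be $1$ on $S\setminus H$, $-1$ on $H\setminus S$, and $0$ elsewhere. Then for every $i$,
\begin{equation}\label{scalar}
d_i^2\le\omega^2e_i^2+\omega\sigma_iu_i^2 .
\end{equation}
Indeed, if $\sigma_i=0$, then $d_i$ is $e_i$ or $0$. If $\sigma_i=-1$, then $d_i=e_i=u_i$ and equality holds. If $\sigma_i=1$, then $d_i=e_i-u_i$ and the right side exceeds the left by $(\omega e_i+u_i)^2/\omega$.

Sum (\ref{scalar}) over the set $\Lambda=S\cup H\cup\mathrm{supp}(x^{(p)})$, which contains the supports of $d$, $v$ and $\sigma$. Since $\sum_i\sigma_iu_i^2=\|u_S\|_2^2-\|u_H\|_2^2\le0$ by the choice of $H$, we get
\begin{equation}\label{golden}
\|d\|_2\le\omega\|e_\Lambda\|_2 .
\end{equation}
From $y=Ax_S+\nu'$ we have $e=(I-A^TA)v+A^T\nu'$. As $|\Lambda|\le3k$, this gives
\begin{equation}\label{grad}
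\|e_\Lambda\|_2\le\delta_{3k}\|v\|_2+\|A^T\nu'\|_2 .
\end{equation}
Finally, Lemma \ref{descent} and the triangle inequality yield
\begin{equation}\label{res}
\|A(x^{(p+1)}-x_S)\|_2\le\|Ad\|_2+2\|\nu'\|_2 .
\end{equation}
Both $x^{(p+1)}-x_S$ and $d$ are $2k$-sparse, so
$$\sqrt{1-\delta_{2k}}\,\|x^{(p+1)}-x_S\|_2\le\sqrt{1+\delta_{2k}}\,\|d\|_2+2\|\nu'\|_2 .$$
Inserting (\ref{golden}) and (\ref{grad}) proves (\ref{bound}). If $\delta_{3k}<\gamma_0$, then $\omega^2\delta_{3k}^2(1+\delta_{3k})<1-\delta_{3k}$, and $\delta_{2k}\le\delta_{3k}$ gives $\eta^2<1$. \hfill$\Box$

\medskip
For NT and NT$_q$, (\ref{bound}) is exactly the bound of \cite[Theorem III.4]{ZL22}. For NTP and NTP$_q$, \cite[Theorem III.6]{ZL22} assumes $\delta_{3k}<1/(1+\omega)\approx0.382$ and states (\ref{bound}) with $\eta$, $C_1$, $C_2$ replaced by
$$\frac{\eta}{\sqrt{1-\delta_{2k}^2}},\quad\frac{C_1}{\sqrt{1-\delta_{2k}^2}},\quad\frac{C_2}{\sqrt{1-\delta_{2k}^2}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}} .$$
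The first of these equals $\omega\delta_{3k}/(1-\delta_{2k})$, which is below one under that assumption. Each is at least as large as the corresponding constant in (\ref{bound}). Thus Theorem \ref{main} contains that result too, and it enlarges the range of contraction from $0.382$ to $0.4031$.

Iterating (\ref{bound}) and summing a geometric series gives stable recovery.

\begin{Cor}\label{cor}
Let $\delta_{3k}<\gamma_0$, let $x^{(0)}$ be $k$-sparse, and let $g_\alpha$ be concave on $D$ at every iteration. Then every NT-type algorithm satisfies
\begin{align*}
\|x^{(p)}-x_S\|_2\le{}&\eta^p\|x^{(0)}-x_S\|_2\\
&+\frac{C_1\|A^T\nu'\|_2+C_2\|\nu'\|_2}{1-\eta}.
\end{align*}
In particular, $x^{(p)}\to x$ when $x$ is $k$-sparse and $\nu=0$.
\end{Cor}

If $x^{(0)}$ is not $k$-sparse, one counts the iterations from $x^{(1)}$, both here and in Theorem \ref{range} below.

\begin{Rem}
The steps (\ref{grad}) and (\ref{res}) are standard and also occur in \cite{ZL22}, and the inequality (\ref{golden}) is known \cite{SL18,ZL23}. The simplification is the derivation of (\ref{golden}) from (\ref{scalar}), which replaces \cite[Lemma III.3]{ZL22} and most of \cite[Appendix B]{ZL22}, together with the removal of the projection lemma \cite[Lemma III.5]{ZL22}. The comparison $\|u_S\|_2\le\|u_H\|_2$ is also the starting point of Foucart's argument \cite{F11}. The square in the case $\sigma_i=1$ vanishes when $x_i=\omega u_i$, which is the extremal configuration found in \cite{SL18}. The principle that a residual-based guarantee passes to any $k$-sparse vector with no larger residual is used in Blumensath's accelerated IHT \cite{B12}; see also \cite{Z20}.
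\end{Rem}

\section{Further discussion on the RIP bound}\label{sect4}

In \cite[Theorem III.4]{ZL22}, $\eta<1$ is asserted for all $\delta_{3k}<\gamma^*$, where $\gamma^*\approx0.4712$ solves $\omega\gamma^3+\omega\gamma^2+\gamma=1$. This equation was obtained by squaring $\omega\gamma\sqrt{(1+\gamma)/(1-\gamma)}=1$, but the factor $\omega$ was left unsquared. When $\delta_{2k}=\delta_{3k}$, one has $\eta<1$ exactly when $\delta_{3k}<\gamma_0$. The next example shows that no sharper analysis can repair the clause, because one NT step can increase the error although $\delta_{3k}<\gamma^*$.

\begin{Exa}\label{exa}
Let $k=2$, $\delta=0.47$ and $c=0.89$. Let $A$ be block diagonal with blocks $G^{1/2}$ and $F$, where
$$G=\begin{pmatrix}1&-\delta&0\\-\delta&1&0\\0&0&1-\delta\end{pmatrix}$$
and $F$ is any wide matrix with $\delta_6(F)\le\delta$. The eigenvalues of $G$ are $1\pm\delta$. Hence $A$ has $\delta_4=\delta_6=0.47<\gamma^*$, while $\eta\approx1.27$. Take $\nu=0$ and
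$$x=(0,\delta,c,0,\dots,0)^T,\quad x^{(0)}=(0,1+\delta,c,0,\dots,0)^T .$$
Then $u^{(0)}=(\delta,\delta,c,0,\dots,0)^T$ and $L_2(u^{(0)})=\{1,3\}$. Use $\alpha=1$ and the binary regularization
$$\phi(w)=\sum_{i=1}^n\beta_i\left(w_i+\tfrac12\right)\left(\tfrac32-w_i\right)$$
with $\beta=(3,\,0.225,\,0.42,\,1,\dots,1)$. The matrix $-\frac12\nabla^2g_\alpha$ is block diagonal with blocks
$$\begin{pmatrix}3-\delta^2&\delta^3\\ \delta^3&0.225-\delta^2\end{pmatrix},\quad 0.42-(1-\delta)c^2,\quad I .$$
These are positive definite, since $2.7791\times0.0041>0.011>\delta^6$ and $(1-\delta)c^2=0.419813$. Thus $g_\alpha$ is concave. With $t=2\delta^2(1+\delta)=0.649446$, we have
$$\nabla g_\alpha(w^-)=(t-3,\ 0.225-t,\ -0.42,\ 1,\dots,1)^T,$$
whose two smallest entries are the first two. So NT returns $x^{(1)}=(\delta,\delta,0,\dots,0)^T$, and
$$\|x^{(1)}-x\|_2^2=\delta^2+c^2=1.013>1=\|x^{(0)}-x\|_2^2 .$$
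\end{Exa}

The Euclidean error therefore need not contract on the whole range $\delta_{3k}<\gamma^*$. However, the quantity
$$N(z)=\Big(\|Az\|_2^2+\tfrac18\|z_{\overline S}\|_2^2\Big)^{1/2},$$
evaluated at $z=x^{(p)}-x_S$, does contract. Its first term is the one controlled by Lemma \ref{descent}. Its second term exploits the fact that the nonzero entries of an NT iterate outside $S$ are entries of the small vector $e$.

\begin{Thm}\label{range}
Let $y$, $S$ and $\nu'$ be as in Theorem \ref{main}, and suppose that
$$\delta_{3k}<\sqrt{0.23}\approx0.4796 .$$
Let $\{x^{(p)}\}$ be generated by NT or NT$_q$ from a $k$-sparse $x^{(0)}$, with $g_\alpha$ concave on $D$ at every iteration. Put $\theta=(0.77+\delta_{3k}^2)^{1/2}<1$ and $\xi=5\|A^T\nu'\|_2+2\|\nu'\|_2$. Then
\begin{equation}\label{lyap}
N(x^{(p+1)}-x_S)\le\theta N(x^{(p)}-x_S)+\xi ,
\end{equation}
and consequently
\begin{equation}\label{linear}
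\|x^{(p)}-x_S\|_2\le2\theta^p\|x^{(0)}-x_S\|_2+\frac{\sqrt2\,\xi}{1-\theta}.
\end{equation}
\end{Thm}

The proof, given in {\sc Appendix A}, again sums a scalar inequality over $\Lambda$. Since $\gamma^*<\sqrt{0.23}$, NT and NT$_q$ recover signals stably under the RIP condition stated in \cite{ZL22}. In particular, the exact recovery result \cite[Corollary III.7(i)]{ZL22} is true as stated.

\section{Conclusions}

The error bound for all NT-type algorithms follows from the monotonicity of the residual, the definition of the RIP, and the scalar inequality (\ref{scalar}). It gives a Euclidean contraction for $\delta_{3k}<\gamma_0\approx0.4031$. Such a contraction can fail at $\delta_{3k}=0.47$, but NT and NT$_q$ still converge linearly, up to the noise level, for $\delta_{3k}<\sqrt{0.23}$. We do not claim that this last threshold is optimal, and determining the best one is left for future work.

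\section*{Appendix A: Proof of Theorem \ref{range}}

The proof combines quadratic inequalities with fixed multipliers, a familiar way to construct Lyapunov functions for first-order methods (see, e.g., \cite{LRP16}).

\emph{Proof.} Keep $u,H,v,e,d,\sigma,\Lambda$ from the proof of Theorem \ref{main}. Write $\delta=\delta_{3k}$, $\varepsilon=\|A^T\nu'\|_2$ and $b=\delta\|v\|_2+\varepsilon$. By (\ref{golden}) and (\ref{grad}), $\|e_\Lambda\|_2\le b$ and $\|d\|_2\le\omega b$. Since $\delta<1/2$, every $2k$-sparse $z$ satisfies
\begin{equation}\label{equiv}
\tfrac12\|z\|_2^2\le N(z)^2\le2\|z\|_2^2 .
\end{equation}
The vectors $d$ and $v$ are supported in $\Lambda$, and $A^TAv=v-e+A^T\nu'$. Using $1+\delta\le3/2$, we obtain
\begin{align}
\|Ad\|_2^2&-\|Av\|_2^2\nonumber\\
&=\|A(d-\tfrac12v)\|_2^2+(d-\tfrac54v)^TA^TAv\nonumber\\
&\le\sum_{i\in\Lambda}Q_i+\varepsilon\big(\omega b+\tfrac54\|v\|_2\big),\label{A1}
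\end{align}
where $Q_i=\tfrac32(d_i-\tfrac12v_i)^2+(d_i-\tfrac54v_i)(v_i-e_i)$. We claim that
\begin{equation}\label{A2}
Q_i\le3e_i^2-\tfrac{23}{32}v_i^2+\tfrac18(v_{\overline S})_i^2+2\sigma_iu_i^2 .
\end{equation}
In each case, the right side minus the left side is a sum of squares:
\begin{itemize}
\item If $i\in S$, then $\sigma_iu_i^2=(d_i-e_i)^2$, and the difference is
$$\tfrac12\big(d_i+\tfrac12v_i-3e_i\big)^2+\tfrac12\big(e_i+\tfrac14v_i\big)^2 .$$
\item If $i\in H\setminus S$, then $d_i=e_i=u_i$ and $\sigma_i=-1$, and the difference is $\tfrac12(e_i-\tfrac34v_i)^2$.
\item If $i\notin S\cup H$, then $d_i=\sigma_i=0$, and the difference is $3(e_i-\tfrac5{24}v_i)^2+\tfrac{29}{192}v_i^2$.
\end{itemize}
Sum (\ref{A2}) over $\Lambda$, and use $\sum_i\sigma_iu_i^2\le0$ and $\|e_\Lambda\|_2\le b$. Together with (\ref{A1}), this gives
\begin{align*}
&\|Ad\|_2^2+\tfrac18b^2\\
&\quad\le N(v)^2+\tfrac{25}8b^2-\tfrac{23}{32}\|v\|_2^2+\varepsilon\big(\omega b+\tfrac54\|v\|_2\big)\\
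&\quad\le N(v)^2-\tfrac{25}8(0.23-\delta^2)\|v\|_2^2+6\varepsilon\|v\|_2+5\varepsilon^2\\
&\quad\le\theta^2N(v)^2+6\sqrt2\,\varepsilon N(v)+5\varepsilon^2\\
&\quad\le(\theta N(v)+5\varepsilon)^2 .
\end{align*}
The second inequality expands $b$ and uses $(\frac{25}4+\omega)\delta+\frac54\le6$ and $\frac{25}8+\omega\le5$. The third uses (\ref{equiv}), and the fourth uses $100\theta^2\ge77>72$.

Now let $T=\mathrm{supp}(w^+)$, so that $x^{(p+1)}=u_T$ and $(x^{(p+1)}-x_S)_{\overline S}=e_{T\setminus S}$. The estimate (\ref{grad}) holds equally with $S\cup T\cup\mathrm{supp}(x^{(p)})$ in place of $\Lambda$, so $\|e_{T\setminus S}\|_2\le b$. By (\ref{res}) and the triangle inequality in $\mathbb{R}^2$,
\begin{align*}
N(x^{(p+1)}-x_S)&\le\big(\|Ad\|_2^2+\tfrac18b^2\big)^{1/2}+2\|\nu'\|_2\\
&\le\theta N(v)+\xi .
\end{align*}
This is (\ref{lyap}). Iterating it and applying (\ref{equiv}) to the first and last iterates yields (\ref{linear}). \hfill$\Box$

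\end{document}
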